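\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Deep Linear Networks with Nonsmooth Loss:\\ For Almost All Targets, All Local Minima Are Global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent and von Brecht proved that a deep linear network without a bottleneck has no sub-optimal local minima if its loss is convex and differentiable. We remove the differentiability assumption. There is an explicit number $c\ge1$, determined by the widths, such that for every convex loss 1) a sub-optimal local minimum requires a subdifferential of dimension at least $c$, and 2) the targets for which one exists have codimension at least $c$. Neither bound can be improved for any architecture. Convexity is not needed either: after almost any translation of a completely arbitrary function, a deep linear parametrization without a bottleneck creates no new local minima.
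\end{abstract}

\section{Introduction}
A deep linear network with $L\ge2$ layers sends an input $\mathbf{x}$ to $W_L\cdots W_1\mathbf{x}$, where $W_i$ is a real $d_i\times d_{i-1}$ matrix. We write
\[
p:=d_0,\qquad q:=d_L,\qquad w:=\min\{d_1,\dots,d_{L-1}\}
\]
for the input dimension, the output dimension and the least hidden width. Arrange $N$ inputs and their targets as the columns of $X\in\R^{p\times N}$ and $Y\in\R^{q\times N}$. The total loss of the weights $W=(W_1,\dots,W_L)$ is
\begin{equation}\label{loss}
\Loss_Y(W)=f_Y(W_L\cdots W_1),\qquad f_Y(A):=\Phi(AX-Y),
\end{equation}
where $\Phi:\R^{q\times N}\to\R$ is typically a sum of one term per data point. Regression with the $\ell_1$ or quantile loss has this form. So does any classification loss, such as the hinge loss: the labels are then part of $\Phi$, and $Y$ is a fixed offset of the scores, ordinarily zero.

These networks isolate the effect of depth on a loss surface. Even if $f_Y$ is convex, $\Loss_Y$ need not be, and one wants to know whether it has local minimizers that are not global. \citet{laurent} showed that it has none if $\Phi$ is convex and differentiable and $w\ge\min\{p,q\}$. They also gave a counterexample with a nondifferentiable convex loss. That example does not tell us whether the failure is typical, how much nonsmoothness it takes, or how it depends on the widths.

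We answer these three questions. Our only hypotheses are the following:
\begin{enumerate}
\item[(i)] The function $\Phi$ is convex.
\item[(ii)] The network has no bottleneck, that is, $w\ge\min\{p,q\}$.
\end{enumerate}
A single number governs the answers. With $t_+:=\max\{t,0\}$, put
\begin{equation}\label{c}
\alpha:=(w-p+1)_+,\qquad \beta:=(w-q+1)_+,\qquad
c:=\begin{cases}(\alpha+1)(\beta+1)-1&\text{if }w\le p+q-2,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
Hypothesis (ii) says exactly that $c\ge1$. For example, $c=w-q+1$ if $q\le w<p$, and $c=3$ if $p=q=w\ge2$.

Call a subset of $\R^n$ \emph{$c$-thin} if countably many Lipschitz graphs of codimension $c$ cover it. Here a Lipschitz graph of codimension $c$ is the graph of a Lipschitz map from a subset of $V^\perp$ to $V$, for some subspace $V$ of dimension $c$. A $c$-thin set is empty if $c>n$, and otherwise has Hausdorff dimension at most $n-c$. It is Lebesgue null whenever $c\ge1$.

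\begin{theorem}\label{main}
Assume (i) and (ii), and let the inputs $X$ be arbitrary.
\begin{enumerate}
\item[(a)] For every $Y$, a local minimizer $W$ of \eqref{loss} is global if the subdifferential $\partial f_Y(W_L\cdots W_1)$ has dimension less than $c$.
\item[(b)] The set of $Y$ for which \eqref{loss} has a sub-optimal local minimizer is $c$-thin. In particular, for almost every $Y$ all local minima are global.
\end{enumerate}
\end{theorem}

The theorem of \citet{laurent} is the case of (a) in which the subdifferential has dimension zero. Part (a) also covers, for instance, the maximum of up to $c$ differentiable convex losses. Part (b) covers every convex loss: adding to the targets any noise that has a density, however small, almost surely removes all sub-optimal local minima. Both parts are sharp at every depth and for all widths.

\begin{theorem}\label{sharp}
Consider any architecture with $c<\infty$, and take $X=I_p$.
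\begin{enumerate}
\item[(a)] If (ii) holds, there is a convex loss such that all subdifferentials of $f_0$ have dimension at most $c$ and $\Loss_0$ has a sub-optimal local minimizer.
\item[(b)] For the $\ell_1$ loss, the targets for which \eqref{loss} has a sub-optimal local minimizer contain a nonempty smooth manifold of codimension $c$. If (ii) fails, they contain a nonempty open set.
\end{enumerate}
\end{theorem}

Thus ``local equals global'' holds for every convex loss, all inputs and almost all targets if and only if the network has no bottleneck.

Most earlier work concerns smooth losses. The squared loss was treated by \citet{baldi} and \citet{kawaguchi}, and recently by \citet{lejay}. Closest to us are \citet{zhang} and \citet{trager}, who extended the result of \citet{laurent} to networks with bottlenecks by reducing them, respectively, to two layers and to a rank-constrained problem. Both need differentiability. Among nonsmooth losses, \citet{josz} analyzed the $\ell_1$ loss for the rank-one factorization of a rank-one matrix.

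A second line of work uses openness. A parametrization sends local minima to local minima for every objective exactly when it is an open map \citep{levin}, and the points where a product of two matrices is open are known \citep{behrends,nouiehed}. The case $c=\infty$ above is an openness statement of this kind. Our main concern is the range $c<\infty$, where the product map is not open. We replace openness by a weaker property that holds at every point. Studying an optimization problem under generic shifts is a classical idea \citep{spingarn,drusvyatskiy}, usually carried out by applying Sard's theorem to smooth or semialgebraic data. Our argument needs neither kind of regularity.

\section{Proof of Theorem 1}
The mechanism behind Theorem \ref{main} is geometric, and it applies to any objective. Let $\M$ be the space of $q\times p$ matrices, let $\|\cdot\|$ be the Frobenius norm, and write $\mu(W):=W_L\cdots W_1$. Given a function $f$ on $\M$ and a fixed offset $B\in\M$, we compare the problems
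\begin{align*}
\text{(P1)}&\qquad\text{minimize } f(A)\text{ over }A\in\M,\\
\text{(P2)}&\qquad\text{minimize } f(B+\mu(W))\text{ over }W=(W_1,\dots,W_L).
\end{align*}

\begin{theorem}\label{general}
Assume (ii), and let $f:\M\to[-\infty,\infty]$ be \textbf{any} function. For all $B$ outside a $c$-thin set, $W$ is a local minimizer of (P2) if and only if $B+\mu(W)$ is a local minimizer of (P1).
\end{theorem}

The function $f$ need not be continuous, or even measurable. Theorems \ref{main} and \ref{general} both follow from a description of the matrices that small changes of the weights can reach. For a subspace $V$ of a Euclidean space and $\delta>0$, define the truncated double cone
\[
C(V,\delta):=\{H:\ \|H\|<\delta,\ \dist(H,V)<\delta\|H\|\}.
\]
This set is open, and it is preserved by $H\mapsto tH$ for $0<|t|\le1$.

\begin{theorem}\label{cone}
Assume (ii). Let $W$ be any tuple of weights and $U$ any neighborhood of $W$. If $c=\infty$, then $\mu(U)$ is a neighborhood of $\mu(W)$. If $c<\infty$, there are a subspace $V\subset\M$ of dimension $c$ and a number $0<\delta\le1$ such that
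\begin{equation}\label{incl}
\mu(W)+C(V,\delta)\subset\mu(U).
\end{equation}
\end{theorem}

We first deduce Theorems \ref{general} and \ref{main}. If $c=\infty$ then $\mu$ is open and both are immediate, so suppose that $c<\infty$. Call an open ball \emph{rational} if its center and radius are rational. By moving $V$ slightly and decreasing $\delta$, we can always arrange in \eqref{incl} that $V$ has a rational basis and $\delta$ is rational. There are only countably many such rational triples $(U,V,\delta)$. We also use a standard criterion \citep[Chapter 15]{mattila}.

\begin{lemma}\label{graph}
If no difference of two points of a set $\mathcal{E}$ lies in $C(V,\delta)$, then $\mathcal{E}$ is $(\dim V)$-thin.
\end{lemma}
\begin{proof}
Split $\mathcal{E}$ into countably many pieces of diameter less than $\delta$, and let $\pi$ be the orthogonal projection onto $V^\perp$. On each piece $\|\pi x-\pi x'\|\ge\delta\|x-x'\|$, so $\pi$ has a Lipschitz inverse there.
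\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
One implication follows from the continuity of $\mu$. For the other, call $B$ exceptional if (P2) has a local minimizer $W$ such that $x:=B+\mu(W)$ is not a local minimizer of $f$. Choose such a $W$, a rational ball $U\ni W$ on which $W$ minimizes (P2), and rational $V,\delta$ satisfying \eqref{incl}. Call $(U,V,\delta)$ the type of $B$.

Let $B,B'$ be exceptional offsets of the same type, with associated points $W,x$ and $W',x'$. Suppose that $B-B'\in C:=C(V,\delta)$. As $C=-C$, we may assume $f(x)\le f(x')$. The open set $B'+\mu(W)+C$ contains $x$. By \eqref{incl} it lies in $B'+\mu(U)$, where $f\ge f(x')\ge f(x)$. Hence $x$ is a local minimizer of $f$, a contradiction. By Lemma \ref{graph} the offsets of each type form a $c$-thin set, and there are countably many types.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
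(a) Let $W$ be a local minimizer and $A=\mu(W)$. The one-sided directional derivative of the finite convex function $f_Y$ at $A$ is
\[
h(H)=\max_{G\in\partial f_Y(A)}\langle G,H\rangle .
\]
Theorem \ref{cone} shows that $h\ge0$ on some $C(V,\delta)$ with $\dim V=c$. If $\dim\partial f_Y(A)<c$, there is $Z\in V$ with $0<\|Z\|<\delta$ such that $\langle G,Z\rangle$ is constant on $\partial f_Y(A)$. The constant is zero because $h(\pm Z)\ge0$. For any $H\in\M$ and small $t>0$ we have $Z+tH\in C(V,\delta)$, and so $0\le h(Z+tH)=t\,h(H)$. Thus $h\ge0$ everywhere, and $A$ minimizes $f_Y$.

(b) Suppose that $\Loss_Y$ has a sub-optimal local minimizer $W$, and let $A=\mu(W)$. Choose a rational ball $U\ni W$ on which $W$ minimizes $\Loss_Y$, and rational $V,\delta$ satisfying \eqref{incl}. By convexity there are a matrix $D$ with $\|D\|\le1$ and an integer $m\ge1$ such that
\begin{equation}\label{descent}
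f_Y(A+sD)\le f_Y(A)-s/m\qquad(0\le s\le1).
\end{equation}
Increase $m$ so that $\Phi$ is $m$-Lipschitz on the closed ball of radius $\|X\|+1$ about $AX-Y$. Call $(U,V,\delta,m)$ the type of $Y$, and set $\eta:=\delta/(3m^2)$. We show that any two targets $Y,Y'$ of this type satisfy
\begin{equation}\label{apart}
\|Y'-Y-ZX\|\ge\eta\|Z\|\qquad\text{for all }Z\in V\text{ with }0<\|Z\|<\delta/2 .
\end{equation}

Let $A,A'$ be the associated products. Exchanging $Y$ with $Y'$ and $Z$ with $-Z$ if necessary, assume $f_Y(A)\le f_{Y'}(A')$. Suppose that $E:=Y'-Y-ZX$ has norm less than $\eta\|Z\|$. Put $s:=\delta\|Z\|/3$ and $H:=Z+sD$. Then $\frac23\|Z\|\le\|H\|\le\frac43\|Z\|$ and $\dist(H,V)\le s$. Hence $H\in C(V,\delta)$ and $A+H\in\mu(U)$. Since $(A+H)X-Y'=(A+sD)X-Y-E$, inequality \eqref{descent} gives
\[
f_{Y'}(A')\le f_{Y'}(A+H)\le f_Y(A+sD)+m\|E\|<f_Y(A)-\frac sm+m\eta\|Z\|=f_Y(A).
\]
This contradiction proves \eqref{apart}.

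Taking $Y'=Y$ shows that $\|ZX\|\ge\eta\|Z\|$ on $V$, so the space $VX:=\{ZX:Z\in V\}$ has dimension $c$. Now suppose that $Y'-Y\in C(VX,\delta')$ with $\delta'\le1/2$, and let $ZX$, with $Z\in V$, be its orthogonal projection onto $VX$. Then $\frac12\|Y'-Y\|\le\|ZX\|<\delta'$, and therefore
\[
0<\|Z\|<\delta'/\eta,\qquad \|Y'-Y-ZX\|<2\delta'\|X\|\,\|Z\|.
\]
This contradicts \eqref{apart} if $\delta'$ is small enough in terms of $X$ and the type. By Lemma \ref{graph}, the targets of each of the countably many types form a $c$-thin set.
\end{proof}

It remains to prove Theorem \ref{cone}. We need some notation and two lemmas, neither of which assumes (ii). A change of basis in each layer replaces $W_i$ by $g_iW_ig_{i-1}^{-1}$ and $\mu(W)$ by $g_L\mu(W)g_0^{-1}$. This does not affect Theorem \ref{cone}, because the image of $C(V,\delta)$ under an invertible linear map $\Lambda$ contains $C(\Lambda V,\tilde\delta)$ for some $\tilde\delta>0$.

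We write $M(a,b)$ for the entries of a matrix, reserve subscripts for blocks, and allow blocks to be empty. Given $k$, let $J:=\diag(I_k,0)\in\M$. If the leading $k\times k$ block $M_{11}$ of $M\in\M$ is invertible, put
\[
R(M):=M_{21}M_{11}^{-1}M_{12},\qquad S(M):=M_{22}-R(M).
\]
The Schur complement $S(M)$ satisfies
\begin{equation}\label{schur}
M=\begin{pmatrix}M_{11}&0\\M_{21}&I\end{pmatrix}
\begin{pmatrix}I_k&0\\0&S(M)\end{pmatrix}
\begin{pmatrix}I_k&M_{11}^{-1}M_{12}\\0&I\end{pmatrix}.
\end{equation}
The first lemma reduces the problem to a zero product. We keep the letter $\mu$ for the product map of the smaller network, whose widths are $d_i-k$.

\begin{lemma}\label{reduce}
Let $\mu(W)$ have rank $k$. In suitable bases, $W_i=\diag(I_k,W_i')$ for all $i$ and $\mu(W')=0$. In these bases, for every neighborhood $U$ of $W$ there is a neighborhood $U'$ of $W'$ such that $\mu(U)$ contains every $M$ sufficiently close to $J$ with $S(M)\in\mu(U')$.
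\end{lemma}
\begin{proof}
Let $E_0$ be a complement of $\ker\mu(W)$ and put $E_i:=W_i\cdots W_1E_0$. Then $W_i$ maps $E_{i-1}$ isomorphically onto $E_i$, and $E_L$ is the range of $\mu(W)$. Let $F_L$ be a complement of $E_L$, and let $F_i$ be its preimage under $W_L\cdots W_{i+1}$. The induced map $\R^{d_i}\to\R^q/F_L$ has kernel $F_i$ and is an isomorphism on $E_i$, so $\R^{d_i}=E_i\oplus F_i$. Moreover $W_iF_{i-1}\subset F_i$ and $\mu(W)F_0\subset E_L\cap F_L=\{0\}$. This gives the block form.

Suppose that $S(M)=\mu(\tilde W')$. Take the tuple with entries $\diag(I_k,\tilde W_i')$, and absorb the outer factors of \eqref{schur} into its last and first entries. The resulting tuple has product $M$. It tends to $W$ as $M\to J$ and $\tilde W'\to W'$.
\end{proof}

The second lemma treats a zero product. It involves the staircase space
\[
T:=\{Z\in\M:\ Z(a,b)=0\text{ whenever }a+b>w+1\}.
\]
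Its part (b) combines two known ideas: perturbing the weights without changing their product \citep{laurent}, and describing the range of the differential of $\mu$ through the row and column spaces of partial products \citep{trager}.

\begin{lemma}\label{zero}
Let $\mu(W)=0$, and let $U$ be a neighborhood of $W$.
\begin{enumerate}
\item[(a)] There is an open neighborhood $U_1$ of $W$ such that $t\,\mu(U_1)\subset\mu(U)$ for all $|t|\le1$.
\item[(b)] There are invertible matrices $g,h$ such that $\mu(U)$ contains all sufficiently small elements of $gTh$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K_i$ be the range of $W_i\cdots W_1$, with $K_0=\R^p$, and let $\rho_i:=\dim K_i$. Then $W_iK_{i-1}=K_i$ and $p=\rho_0\ge\dots\ge\rho_L=0$. We choose complements $K_i'$ of $K_i$ backwards, starting from $K_L'=\R^q$. Since $W_iK_{i-1}=K_i$, the spaces $K_{i-1}$ and $W_i^{-1}(K_i')$ together span $\R^{d_{i-1}}$, so we can take $K_{i-1}'\subset W_i^{-1}(K_i')$. In adapted bases $W_i=\diag(P_i,Q_i)$, with every $P_i$ surjective. Write a nearby tuple as
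\[
\tilde W_i=\begin{pmatrix}\tilde P_i&\Delta_i\\ \Gamma_i&\tilde Q_i\end{pmatrix}.
\]
If all the $\Delta_i$ vanish then, because $K_0'$ and $K_L$ are trivial,
\begin{equation}\label{linear}
\mu(\tilde W)=\sum_{i=1}^L\tilde Q_L\cdots\tilde Q_{i+1}\,\Gamma_i\,\tilde P_{i-1}\cdots\tilde P_1 .
\end{equation}
This expression is linear in $\Gamma=(\Gamma_1,\dots,\Gamma_L)$.

(a) We remove the blocks $\Delta_i$ by a small change of basis. If $g_i=\left(\begin{smallmatrix}I&\Theta_i\\0&I\end{smallmatrix}\right)$, the upper right block of $g_i\tilde W_ig_{i-1}^{-1}$ is
\[
\Delta_i+\Theta_i\tilde Q_i-(\tilde P_i+\Theta_i\Gamma_i)\Theta_{i-1}.
\]
Start from the empty matrix $\Theta_L$ and define, for $i=L,\dots,1$,
\[
\Theta_{i-1}:=(\tilde P_i+\Theta_i\Gamma_i)^\dagger(\Delta_i+\Theta_i\tilde Q_i),
\]
where $M^\dagger=M^T(MM^T)^{-1}$ is a right inverse of a surjective matrix $M$. Each $P_i$ is surjective, so by downward induction the $\Theta_i$ are well defined and continuous for $\tilde W$ near $W$, and they vanish at $W$. The new tuple is block lower triangular. It has the same product as $\tilde W$, since $\Theta_0$ and $\Theta_L$ are empty.

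Fix a ball in $U$ centered at $W$, for the Frobenius norm of the adapted bases. Take $U_1$ so small that the new tuple lies in this ball whenever $\tilde W\in U_1$. Multiplying its lower left blocks by $t\in[-1,1]$ keeps it in the ball, and by \eqref{linear} multiplies its product by $t$.

(b) Take $\tilde P_i=P_i$ and $\Delta_i=0$. Choose the $\tilde Q_i$ so that for $1\le i\le L$
\begin{equation}\label{ranks}
\rank(\tilde Q_L\cdots\tilde Q_{i+1})=\min_{i\le j\le L}(d_j-\rho_j)\ \ge\ \min\{q,\,w-\rho_i\}.
\end{equation}
These are the largest possible ranks, and rectangular identity matrices attain all of them at once. They are therefore attained outside a proper algebraic set. In particular we can take the $\tilde Q_i$ so close to the $Q_i$ that the tuple with $\Gamma=0$ is interior to $U$. A linear map is open onto its range, so $\mu(U)$ contains all small elements of the range of the map $\Gamma\mapsto\mu(\tilde W)$ in \eqref{linear}.

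The column spaces of the matrices $\tilde Q_L\cdots\tilde Q_{i+1}$ are nested. So are the row spaces of the matrices $P_{i-1}\cdots P_1$, which have dimensions $\rho_{i-1}$. Choose bases $u_1,\dots,u_q$ of $\R^q$ and $v_1,\dots,v_p$ of $\R^p$ in which each of these spaces is spanned by an initial segment. Let $1\le a\le q$ and $1\le b\le p$ satisfy $a+b\le w+1$, and pick $i$ with $\rho_i<b\le\rho_{i-1}$. Then $a\le\min\{q,w-\rho_i\}$, so by \eqref{ranks} the $i$th term of \eqref{linear} takes the value $u_av_b^T$ for some $\Gamma_i$. Hence the range contains $gTh$, where $g$ has columns $u_a$ and $h$ has rows $v_b^T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cone}}]
Put
\[
r:=\min\{p,\ q,\ p+q-1-w\}.
\]
We show that $\mu$ is open wherever the product has rank at least $r$, and that $T$ contains a large subspace whose nonzero elements all have such a rank. Openness then thickens a small sphere in this subspace, and Lemma \ref{zero}(a) turns the thickened sphere into a cone.

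\begin{claim}\label{open}
If $\rank\mu(W)\ge r$, then $\mu$ maps every neighborhood of $W$ onto a neighborhood of $\mu(W)$.
\end{claim}
\begin{proof}
Let $k=\rank\mu(W)$. By Lemma \ref{reduce} it suffices to show that $\mu(U')$ is a neighborhood of $0$. If $k=\min\{p,q\}$ the Schur complement is empty and there is nothing to prove. Otherwise $k\ge p+q-1-w$, which is equivalent to $(w-k)+1\ge(p-k)+(q-k)$. The staircase space of the smaller network then consists of all matrices, and Lemma \ref{zero}(b) applies.
\end{proof}

If $c=\infty$ then $r\le0$, and Claim \ref{open} proves the theorem. For the remaining case we borrow a construction from rank-metric coding, which places a Reed--Solomon code on each diagonal \citep{roth,etzion}.

\begin{claim}\label{code}
If $1\le\min\{p,q\}\le w\le p+q-2$, then $T$ contains a subspace of dimension $c$ in which every nonzero matrix has rank at least $r$.
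\end{claim}
\begin{proof}
Here $r\ge1$. The $j$th antidiagonal $\{(a,b):a+b=j+1\}$ has length $n_j=\min\{j,p,q,p+q-j\}$. On each antidiagonal with $j\le w$ and $n_j\ge r$, place the values at $1,\dots,n_j$ of an arbitrary real polynomial of degree at most $n_j-r$. Set all other entries to zero. This defines a subspace of $T$ of dimension
\begin{equation}\label{count}
\sum_{j=1}^{w}(n_j-r+1)_+ .
\end{equation}
Let $Z\ne0$ belong to it. The last nonzero antidiagonal of $Z$ has at least $r$ nonzero entries, say at $(a_1,b_1),\dots,(a_r,b_r)$ with $a_1<\dots<a_r$. For $s>t$ the position $(a_s,b_t)$ lies on a later antidiagonal. So the submatrix $(Z(a_s,b_t))_{s,t}$ is triangular and invertible, and $\rank Z\ge r$.

To evaluate \eqref{count} we may assume $p\le q$. If $w<q$ then $r=p$ and $\beta=0$. The terms with $p\le j\le w$ equal $1$ and the others vanish, so the sum is $\alpha=c$.

If $w\ge q$ then $r=p+q-1-w$. The nonzero numbers $(n_j-r+1)_+$, for $1\le j\le p+q-1$, are the lengths of the antidiagonals of a $(q-r+1)\times(p-r+1)$ array. Their total is $(q-r+1)(p-r+1)=(\alpha+1)(\beta+1)$. Since $n_{w+1}=r$ and $n_j<r$ for $j>w+1$, the terms with $j>w$ contribute exactly $1$. The sum \eqref{count} is again $c$.
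\end{proof}

Now let $c<\infty$ and $k=\rank\mu(W)$. If $k\ge r$, Claim \ref{open} gives \eqref{incl} for any $V$ of dimension $c$, such as that of Claim \ref{code}. Suppose then that $k<r$, and take the bases and the neighborhood $U'$ of Lemma \ref{reduce}. The smaller network satisfies
\[
1\le\min\{p-k,q-k\}\le w-k\le(p-k)+(q-k)-2,
\]
and it has the same $\alpha$, $\beta$ and $c$ as the original one.

Apply Lemma \ref{zero}(a) to $U'$ to obtain an open set $U_1$. Then apply Lemma \ref{zero}(b) to $U_1$, and Claim \ref{code} to the smaller network. We obtain a subspace $V'$ of dimension $c$ and an $\varepsilon>0$ such that the sphere
\[
\Sigma:=\{Z\in V':\|Z\|=\varepsilon\}
\]
lies in $\mu(U_1)$, and each of its points meets the rank condition of Claim \ref{open} for the smaller network. As $U_1$ is open, each point of $\Sigma$ is interior to $\mu(U_1)$. By compactness there is $0<\delta'\le\varepsilon$ such that $\mu(U_1)$ contains every matrix within $2\delta'\varepsilon$ of $\Sigma$.

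If $H\in C(V',\delta')$, then $\varepsilon H/\|H\|$ has norm $\varepsilon$ and lies within $\delta'\varepsilon$ of $V'$. It thus lies within $2\delta'\varepsilon$ of $\Sigma$, and so in $\mu(U_1)$. Scaling by $t=\|H\|/\varepsilon<1$ yields
\begin{equation}\label{small}
C(V',\delta')\subset\mu(U').
\end{equation}

Finally, put $V:=\{\diag(0,Z):Z\in V'\}$ and let $H\in C(V,\delta)$ with $\delta\le1/8$. Pick $Z\in V'$ with $\|H-\diag(0,Z)\|<\delta\|H\|$. Since $\|R(J+H)\|\le2\|H\|^2\le2\delta\|H\|$, we have
\[
\|S(J+H)-Z\|\le3\delta\|H\|,\qquad \tfrac12\|H\|\le\|S(J+H)\|\le\tfrac32\|H\|.
\]
Hence $S(J+H)\in C(V',\delta')$ whenever $\delta<\delta'/6$. For sufficiently small $\delta$, inclusion \eqref{small} and Lemma \ref{reduce} give $J+C(V,\delta)\subset\mu(U)$, which is \eqref{incl}.
\end{proof}

\section{Concluding Remarks}
We close by examining which parts of these results could be strengthened.

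First, the number $c$ cannot be increased. The following construction proves this, and extends the two-dimensional example of \citet{laurent} to all widths.

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
Cut the network at a hidden layer of width $w$, so that $\mu(W)=QP$ with $Q\in\R^{q\times w}$ and $P\in\R^{w\times p}$. The map $W\mapsto(Q,P)$ is continuous and onto. It therefore suffices to find sub-optimal local minimizers for two layers.

Put $k:=w-\alpha-\beta$. This number is one of $w$, $p-1$, $q-1$ and $p+q-2-w$, so it is nonnegative. Split the last $q-k$ rows into groups of sizes $\alpha$ and $\max\{1,q-w\}$, and the last $p-k$ columns into groups of sizes $\beta$ and $\max\{1,p-w\}$. This divides the block $M_{22}$ into four parts. Call the lower right part the \emph{corner}, the other three the \emph{hook}, and the entries outside $M_{22}$ the \emph{frame}. The hook has $\alpha\beta+\alpha+\beta=c$ entries. We write $|M|_{\rm corner}$, $|M|_{\rm hook}$ and $|M|_{\rm frame}$ for the sums of the absolute values of the respective entries, and $\|M\|_1$ for the entrywise $\ell_1$ norm.

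Let $Q_0=\diag(I_k,Q_0')$ and $P_0=\diag(I_k,P_0')$, where
\[
Q_0'=\begin{pmatrix}I_\alpha&0\\0&0\end{pmatrix}\in\R^{(q-k)\times(\alpha+\beta)},\qquad
P_0'=\begin{pmatrix}0&0\\I_\beta&0\end{pmatrix}\in\R^{(\alpha+\beta)\times(p-k)}.
\]
Then $Q_0P_0=J$. We claim that on a small open neighborhood $\mathcal N$ of $(Q_0,P_0)$,
\begin{equation}\label{hook}
|S(QP)|_{\rm corner}\le|S(QP)|_{\rm hook}.
\end{equation}
Indeed, split off the first $k$ rows and columns of $Q$ and $P$, and let
\[
g:=\begin{pmatrix}P_{11}&-Q_{11}^{-1}Q_{12}\\P_{21}&I\end{pmatrix},\qquad\text{so that}\qquad
Qg=\begin{pmatrix}*&0\\ *&Q'\end{pmatrix},\quad g^{-1}P=\begin{pmatrix}I_k&*\\0&P'\end{pmatrix}.
\]
Then $S(QP)=Q'P'$. As $(Q,P)\to(Q_0,P_0)$ we have $g\to I$ and $(Q',P')\to(Q_0',P_0')$. Hence there are matrices $\Theta,\Xi\to0$ such that the first $\alpha$ columns of $(\Theta\ \ I)Q'$ vanish and the last $\beta$ rows of $P'\binom{\Xi}{I}$ vanish. It follows that $(\Theta\ \ I)\,S(QP)\binom{\Xi}{I}=0$. This identity expresses the corner of $S(QP)$ as a linear function of its hook, with coefficients that tend to zero, and \eqref{hook} follows.

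Let $A=QP$ with $(Q,P)\in\mathcal N$, and let $\hat A$ be a matrix near $J$ with $S(\hat A)=0$. Since $(A-\hat A)_{22}=S(A)+R(A)-R(\hat A)$, inequality \eqref{hook} gives
\begin{equation}\label{key}
|A-\hat A|_{\rm corner}\le|A-\hat A|_{\rm hook}+\|R(A)-R(\hat A)\|_1 .
\end{equation}

For (a), take $Y=0$ and
\[
\Phi(A)=f_0(A):=\lambda\sum_{(a,b)\in{\rm frame}}\big(A(a,b)-J(a,b)\big)^2+|A|_{\rm hook}+\tfrac12\big(A(q,p)-1\big)^2 .
\]
This is a sum of convex functions of the individual columns, and its subdifferentials have dimension at most $c$. If $\lambda$ is large, the first term is at least $\|R(A)\|_1$ near $J$. The last term is at least $\frac12-|A|_{\rm corner}$. So \eqref{key} with $\hat A=J$ shows that $f_0(QP)\ge\frac12=f_0(J)$ near $(Q_0,P_0)$. The minimum of $f_0$ is $0$, and by (ii) the network attains it.

For (b), take $\Phi=\|\cdot\|_1$. The smooth map $R$ depends only on the frame, and its derivative vanishes at $J$. After shrinking $\mathcal N$, we therefore have $\|R(A)-R(\hat A)\|_1\le|A-\hat A|_{\rm frame}$ for all $\hat A$ near $J$. Consider the targets $Y$ whose frame is close to that of $J$, and for which $S(Y)$ vanishes on the hook but not on the corner. They form a smooth manifold of codimension $c$.

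For such a $Y$, the matrix $\hat A:=Y-\diag(0,S(Y))$ is close to $J$ and has $S(\hat A)=0$. By \eqref{schur} it equals $\hat Q\hat P$ for some $(\hat Q,\hat P)\in\mathcal N$. For every $A=QP$ with $(Q,P)\in\mathcal N$, inequality \eqref{key} gives
\[
\|A-Y\|_1\ge|A-\hat A|_{\rm frame}+|A-\hat A|_{\rm hook}-|A-\hat A|_{\rm corner}+\|S(Y)\|_1\ge\|S(Y)\|_1=\|\hat A-Y\|_1 .
\]
So $(\hat Q,\hat P)$ is a local minimizer with positive loss. Under (ii) the optimal loss is $0$. If (ii) fails then $c=0$ and $k=w$, and we restrict to $Y$ near $Y_0:=J+2e_qe_p^T$. The local minimum is then close to $2$, while the matrix $Y_0-e_1e_1^T$ has rank $w$ and loss close to $1$.
\end{proof}

Second, hypothesis (ii) cannot be dropped, by Theorem \ref{sharp}(b). For almost all targets, however, the rank constraint accounts for every sub-optimal local minimum that a bottleneck produces. The next theorem extends the reduction of \citet{trager} from smooth to arbitrary convex losses. Here we prove only that the exceptional set is null.

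\begin{theorem}
Assume (i) and $w<\min\{p,q\}$. For every $X$ and almost every $Y$, the product at each local minimizer of \eqref{loss} either has rank $w$ or minimizes $f_Y$ over all of $\M$. Moreover, $W$ is a local minimizer if and only if $\mu(W)$ is a local minimizer of $f_Y$ among the matrices of rank at most $w$.
\end{theorem}
\begin{proof}
For each rational ball $U$, the function $v_U(Y):=\inf_U\Loss_Y$ is locally Lipschitz. By Rademacher's theorem, almost every $Y$ is a point of differentiability of all the $v_U$. Fix such a $Y$. Let $W$ minimize $\Loss_Y$ on a rational ball $U\ni W$, and suppose that $A=\mu(W)$ has rank $k<w$.

Call $Z$ admissible if $A+tZ\in\mu(U)$ for all small $|t|$. We check, in the bases of Lemma \ref{reduce}, that the admissible matrices span $\M$. A matrix $Z$ with a single nonzero entry, lying outside the lower right block, is admissible because $S(J+tZ)=0$. Next choose a neighborhood $U''$ of $W'$ such that $g\mu(U'')h\subset\mu(U')$ for all $g,h$ near the identity. Since $w-k\ge1$, Lemma \ref{zero}(b) provides a nonzero matrix $uv^T$ whose small multiples lie in $\mu(U'')$. The matrices $\diag(0,guv^Th)$ are then admissible, and they span the lower right block.

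For admissible $Z$ and small $|t|$,
\[
v_U(Y+tZX)\le\Phi\big((A+tZ)X-Y-tZX\big)=v_U(Y).
\]
Hence $\langle\nabla v_U(Y),ZX\rangle=0$, and by linearity this holds for all $Z\in\M$. Therefore
\[
f_Y(A+H)=\Loss_{Y-HX}(W)\ge v_U(Y-HX)=f_Y(A)+o(\|H\|),
\]
and $A$ minimizes the convex function $f_Y$.

If instead $\rank A=w$, every nearby matrix of rank at most $w$ has zero Schur complement by \eqref{schur}, and so lies in $\mu(U)$ by Lemma \ref{reduce}. In both cases $A$ is a local minimizer under the rank constraint. The converse follows from the continuity of $\mu$.
\end{proof}

Third, it matters that we perturb the targets. The example of \citet{laurent} has $p=w=1$, $q=2$ and $\Phi(x,y)=|x|+(1-y)_+-1$. Near the weights $W_1=0$, $W_2=(1,0)^T$, all outputs satisfy $|y|\le|x|/2$. This sub-optimal local minimum therefore survives any small change of the input, and also the addition of any small linear term to the loss. For a classification loss, Theorem \ref{main}(b) accordingly requires a generic offset of the scores.

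Finally, \citet{laurent} observed that for $f(x,y)=x^2-y^2$ the same network turns a saddle point of (P1) into a local minimum of (P2). For differentiable nonconvex $f$ they could thus conclude only that $\nabla f$ vanishes. Theorem \ref{cone} recovers that conclusion for every $B$, since a linear function that is nonnegative on an open double cone is zero. Theorem \ref{general} adds that true local minimality can fail only for a $c$-thin set of offsets, whatever the function $f$.

\end{document}
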